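# Spectral Flattening Is Optimal: The Exact Minimax Rate When Curvature Follows the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is thought to work because the large singular directions of the gradient are also the directions of high curvature. Suppose that this is true. How fast is Muon then, and can any optimizer be faster? We measure curvature against the gradient's own spectrum by a number $L$, the *spectral sharpness*, and minimize a convex loss over the spectral-norm ball selected by weight decay $\lambda$. Muon with the constant learning rate $1/(L+\lambda)$ reduces the optimality gap by the factor $(1+\lambda/L)^{-T}$ in $T$ steps, with no strong convexity and no dependence on dimension. Our main result is that this factor is **exactly minimax optimal**. In high dimension no method improves it, even with randomness, unlimited memory and derivatives of every order. Under the stronger condition suggested by the K-FAC model, Muon is optimal up to a logarithm in the iteration count. Under that condition we also cover momentum, inexact orthogonalization and stochastic gradients, obtaining an $\tilde O(1/T)$ stochastic rate.

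## 1 Introduction

An optimizer is well understood once we know a class of problems on which it cannot be improved. Accelerated gradient descent has this status for smooth convex functions, and the subgradient method has it for Lipschitz ones. Such a result identifies the structure that the method uses.

Muon (Jordan, 2024) replaces the singular values of each update by ones. Combined with decoupled weight decay, it trains large language models efficiently (Liu et al., 2025). Nguyen et al. (2026) propose an explanation. If $G$ is the gradient and $X$ the layer input, Muon applies the preconditioner $P=I\otimes(GG^\top)^{-1/2}$, while their K-FAC model of the Hessian is $H\approx X^\top X\otimes GG^\top$. The two factors partly cancel, which suggests larger learning rates and faster convergence.

Their calculation drops the Taylor remainder, treats the spectrum of $PH$ as fixed, and needs a positive lower bound on that spectrum. It also compares Muon only with gradient descent. This leaves two questions: *what does a bound on curvature by the gradient spectrum guarantee*, and *is orthogonalization the best way to use it?* We make three contributions.

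1. **Learning rate.** We define the spectral sharpness $L$, which is at most the supremum of $\lambda_{\max}(PH)$. Even on nonconvex losses, Muon with weight decay is a descent method for $\eta\le 1/\max(L,\lambda)$. It can be unstable for $\eta>2/(L+\lambda)$ (Theorem 1).

2. **Exactly optimal convergence rate.** On convex losses Muon attains the factor $(1+\lambda/L)^{-T}$ (Theorem 2), and no local method attains a smaller one (Theorem 3). If $L$ bounds $\lambda_{\max}(PH)$ itself, the lower bound loses only a logarithm. In particular, square-root acceleration is impossible under either condition.

3. **Practical Muon.** With Nesterov momentum, Newton–Schulz error and gradient noise, Muon converges linearly to an explicit floor. Tuning gives an $\tilde O(1/T)$ convex rate and an $O(T^{-1/2})$ nonconvex rate (Theorem 4). If one fixed matrix lies between the Hessian and the gradient spectra, momentum does accelerate (Theorem 5).

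## 2 Related Work

**Understanding Muon.** Weight decay makes Muon a Frank–Wolfe method on a spectral-norm ball (Pethick et al., 2025; Chen et al., 2025). Under norm-wise smoothness, the standard rates are $\tilde O(1/T)$ for deterministic convex problems, $\tilde O(T^{-1/3})$ for stochastic convex ones and $O(T^{-1/4})$ for stochastic nonconvex ones (Kovalev, 2025). The deterministic rate cannot be improved beyond logarithms in high dimension (Guzmán and Nemirovski, 2015), so faster rates need more structure.

Linear rates are known for particular problems (Ma et al., 2026) and for rescaled updates on strongly convex quadratics (Jawanpuria et al., 2026). Without weight decay, exact polar steps of constant size generally fail to converge (Gonon et al., 2026). Tao et al. (2026) separate Muon from SGD. Zhang and Lin (2026) give tight orders under heavy-tailed noise, allowing curvature to grow with a *norm* of the gradient, as in Zhang et al. (2020). Our condition compares curvature and gradient direction by direction.

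**Nonlinear preconditioning.** Our first two upper bounds adapt known ideas. Conditions like A1 below, for strictly convex reference functions, appear in dual-space preconditioning (Maddison et al., 2021) and anisotropic smoothness (Laude and Patrinos, 2025; Oikonomidis et al., 2025). The rate in Theorem 2 is the one suggested by relative smoothness (Lu et al., 2018) through Frank–Wolfe duality (Bach, 2015). It also resembles results for strongly convex sets (Levitin and Polyak, 1966) and ball-proximal steps (Gruntkowska et al., 2025). We give direct proofs because the nuclear norm is not strictly convex.

**Lower bounds.** Dragomir et al. (2022) rule out acceleration for Bregman methods, using a reference function built for that purpose. Here the geometry is fixed to be Muon's, the competing method is unrestricted, and the constant is exact. Our construction uses a smoothed maximum, as in Guzmán and Nemirovski (2015), and random hidden directions, as in Woodworth and Srebro (2016). We know of no earlier exact minimax theorem for Muon.

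## 3 Preliminaries

### 3.1 Muon Optimizer

Weights are $m\times n$ matrices with $m\le n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For $G$ of rank $m$, put
$$S(G)=(GG^\top)^{1/2},\qquad O(G)=S(G)^{-1}G .$$
Given a loss $f$ and $G_t=\nabla f(W_t)$, Muon with learning rate $\eta$ and weight decay $\lambda$ is
$$W_{t+1}=(1-\eta\lambda)W_t-\eta\,O(G_t). \tag{1}$$
Unless stated otherwise, $\lambda>0$. Set
$$R=1/\lambda,\qquad \mathcal B=\{W:\|W\|\le R\},\qquad f^*=\min_{\mathcal B}f,$$
and take $W_0\in\mathcal B$. The iterates remain in $\mathcal B$ when $\eta\lambda\le1$.

For $U\in\mathcal B$, define
$$\Gamma(G,U)=\langle G,U\rangle+R\|G\|_*\ge0 .$$
The Frank–Wolfe gap $\Gamma(\nabla f(W),W)$ vanishes exactly at stationary points of the constrained problem. For convex $f$ it is at least $f(W)-f^*$.

### 3.2 Curvature Relative to the Gradient

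Let $H=\nabla^2f(W)$ and $G=\nabla f(W)$. Let $P$ be the map $D\mapsto S(G)^{-1}D$. Let $J$ be the derivative of $O$ at $G$. It is the Hessian of the nuclear norm, so $J\succeq0$ and $JH$ has real eigenvalues.

For $L>0$, we use the following assumptions on $\Omega=\{W:\|W\|\le R+2/L\}$. Both require that $f$ be $C^2$ near $\Omega$ and that $\nabla f$ have rank $m$ on $\Omega$.

- **A1 (spectral sharpness):** $\lambda_{\max}(JH)\le L$.
- **A2 (preconditioned sharpness):** every eigenvalue of $PH$ lies in $[-L,L]$. Equivalently, $|\langle D,HD\rangle|\le L\operatorname{tr}(D^\top S(G)D)$ for every $D$.

For convex losses, A2 is a uniform bound on the quantity $\tilde\beta=\lambda_{\max}(PH)$ of Nguyen et al. (2026). In their K-FAC model, $\tilde\beta=\lambda_{\max}(X^\top X)\,\sigma_{\max}(G)$.

**Lemma 1.** *Let $G$ have rank $m$.*

*(i) $J\preceq P$. Hence A2 implies A1.*

*(ii) For every $U\in\mathcal B$,*
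$$\|S(G)^{1/2}(U+R\,O(G))\|_F^2\le 2R\,\Gamma(G,U).$$

The proof is in Appendix A.1. Section 5 shows how damping removes the rank requirement.

## 4 Theoretical Analysis

### 4.1 Analysis on Learning Rate

A1 is an infinitesimal condition, but it has an exact consequence at finite distance. A spectral-norm ball of radius $1/L$ fits inside each sublevel set, much as in Blaschke's rolling theorem.

**Lemma 2.** *Suppose that A1 holds at every point within spectral distance $2/L$ of $W$. Put $Y(W)=W-L^{-1}O(\nabla f(W))$. Then*
$$f(Y(W)+D)\le f(W)\qquad\text{whenever }\|D\|\le1/L .$$

**Theorem 1.** *The following statements do not require convexity.*

*(i) Under A1, iteration (1) satisfies $f(W_{t+1})\le f(W_t)$ for $\eta\le1/\max(L,\lambda)$.*

*(ii) If $\lambda=0$ and A1 holds within distance $2/L$ of $W_t$, the same is true for $\eta\le2/L$.*

*(iii) Some convex loss satisfying A2 has a minimizer on $\mathcal B$ that is an unstable fixed point of (1) for every $\eta>2/(L+\lambda)$.*

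Both proofs are in Appendix A.2. In the K-FAC model, the threshold of Nguyen et al. (2026) equals $(2/\tilde\beta)\cdot(\bar\sigma/\sigma_{\max})$, where $\bar\sigma$ is the mean singular value of $G$. Part (ii) takes the supremum of $\tilde\beta$ over a neighborhood and removes the second factor, which can be as small as $1/m$.

### 4.2 Analysis on Convergence Rate

#### 4.2.1 Convergence Rate of Gradient Descent

A bound on $L/\lambda$ does not give gradient descent a linear rate, even when its learning rate is tuned to the instance.

**Proposition 1.** *Let $\lambda=1$ and $T\ge1$. There is a convex quadratic on $2\times3$ matrices satisfying A2 with $L=2$, and a start with $f(W_0)-f^*\le3$, for which gradient descent projected onto $\mathcal B$ has $f(W_T)-f^*\ge1/(8T)$ at every constant learning rate.*

#### 4.2.2 Convergence Rate of Muon

**Theorem 2.** *Let $f$ be convex and satisfy A1. For $0<\eta\le1/(L+\lambda)$, iteration (1) satisfies*
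$$f(W_T)-f^*\le(1-\eta\lambda)^T\,\big(f(W_0)-f^*\big).$$
*At $\eta=1/(L+\lambda)$ the factor is $(1+\lambda/L)^{-T}$.*

Both results are proved in Appendix A.3. On the instance of Proposition 1, Muon's error is at most $3(2/3)^T$.

Weight decay takes the place of the lower curvature bound $\lambda_{\min}(PH)$ used by Nguyen et al. (2026). Their rate depends on the condition numbers of both $X^\top X$ and $G$. Neither appears here.

#### 4.2.3 No Method Is Faster

A *local method* with budget $T$ chooses points $W_0,\dots,W_{T-1}\in\Omega$, adaptively and possibly at random. At each point it observes $f$ and all of its derivatives. It then outputs $W_T\in\mathcal B$. Its memory and computation are unrestricted.

**Theorem 3 (main result).** *Fix $L,\lambda>0$, $T\ge1$ and $\theta\in(0,1)$. Let $m=T+1$ and let $n$ be sufficiently large. The following hold for every local method with budget $T$.*

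*(i) Some smooth convex $f$ satisfying A1 on all of $\mathbb R^{m\times n}$ has $f(0)>f^*$ and*
$$\mathbb E f(W_T)-f^*\ge(1-\theta)\Big(1+\frac\lambda L\Big)^{-T}\big(f(0)-f^*\big).$$

*(ii) If $L\ge8\lambda\log(17T)$, some smooth convex $f$ satisfying A2 on all of $\mathbb R^{m\times n}$ has $f(0)>f^*$ and*
$$\mathbb E f(W_T)-f^*\ge\frac17\Big(1-\frac{2\lambda\log(17T)}L\Big)^{T}\big(f(0)-f^*\big).$$

The proof is in Appendix A.4. Taking the supremum over all dimensions, Theorems 2 and 3(i) give
$$\boxed{\ \inf_{\text{local methods}}\ \ \sup_{f\text{ convex, A1}}\ \frac{\mathbb E f(W_T)-f^*}{f(0)-f^*}=\Big(1+\frac\lambda L\Big)^{-T}.\ }$$
Muon started at $0$ attains this value for every $T$ with one learning rate and no memory.

In the range of part (ii), reducing the gap by a factor $\delta$ requires
$$T\log(17T)\ge\frac{L}{4\lambda}\log\frac1{7\delta}.$$
Muon needs at most $\lceil(1+L/\lambda)\log(1/\delta)\rceil$ steps.

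### 4.3 Analysis on Momentum and Noise

Given gradient estimates $\hat G_t$, practical Muon sets $M_{-1}=\hat G_0$ and
$$
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)\hat G_t,\\
N_t&=\beta M_t+(1-\beta)\hat G_t,\\
W_{t+1}&=(1-\eta\lambda)W_t-\eta\tilde O_t,
\end{aligned}\tag{2}
$$
where $\tilde O_t$ approximates the polar factor of $N_t$. We add two assumptions.

- **A3 (noise):** conditionally on the past, $\xi_t=\hat G_t-G_t$ has mean zero and $\mathbb E\|S(G_t)^{-1/2}\xi_t\|_F^2\le\nu^2$.
- **A4 (orthogonalization error):** $\|\tilde O_t\|\le1$ and $\mathbb E\big[\|N_t\|_*-\langle N_t,\tilde O_t\rangle\big]\le\zeta$.

If the noise covariance is at most $H/b$, as the Fisher approximation predicts at batch size $b$, then A2 gives A3 with $\nu^2=mnL/b$. Applying $k$ cubic Newton–Schulz steps to $N_t/\|N_t\|_F$ gives A4 with $\zeta=m2^{-k/2}\sup_t\mathbb E\|N_t\|_F$.

The difficulty is that momentum combines gradients whose matrices $S(G_t)$ do not commute. The next lemma controls how they change, with constants that do not depend on their conditioning.

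**Lemma 3.** *Suppose that A2 holds on the segment from $W$ to $W+D$ and that $L\|D\|\le1$. Let $G,G'$ be the gradients at its ends. Put $Q=S(G)^{1/2}$, $Q'=S(G')^{1/2}$ and $d=L\|QD\|_F$. Then*

*(i) $f(W+D)\le f(W)+\langle G,D\rangle+d^2/L$;*

*(ii) $\|Q'-Q\|_F\le d$;*

*(iii) $G'-G=Q'z+v$ for some $z,v$ with $\|z\|_F\le2d$ and $\|v\|_*\le2d^2$.*

**Theorem 4.** *Assume A2–A4. Let $0\le\beta<1$ and $0<\eta\le\frac{1-\beta}{40(L+\lambda)}$. Put*
$$\Delta=f(W_0)-f^*+\frac{\nu^2}{L+\lambda},\qquad \varepsilon=\frac{38(1-\beta)\nu^2+6\zeta}{\lambda}.$$
*Then iteration (2) satisfies*
$$\frac1T\sum_{t<T}\mathbb E\,\Gamma(G_t,W_t)\le\frac{2\Delta}{\eta\lambda T}+\varepsilon .$$
*If $f$ is also convex, then*
$$\mathbb E f(W_T)-f^*\le(1-\eta\lambda/2)^T\Delta+\varepsilon .$$

The proofs are in Appendices A.5 and A.6. With the largest allowed $\eta$ and $\zeta=0$, there are three consequences.

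- Without noise, every fixed $\beta$ gives the iteration complexity of Theorem 2 up to a constant depending on $\beta$.
- For convex $f$ and large $T$, the choice $1-\beta=80(1+L/\lambda)(\log T)/T$ gives last-iterate error $O((\log T)/T)$ at fixed batch size.
- For nonconvex $f$, the choice $1-\beta=T^{-1/2}$ gives an average gap of $O(T^{-1/2})$.

Theorem 3 shows that momentum cannot give a square-root speedup under A2. The obstruction is the variation of $S(G)$, and it disappears when a fixed matrix lies between the two sides of A2.

**Theorem 5.** *Let $f$ be convex and $C^2$. Suppose that some $\Lambda\succ0$ satisfies $\langle D,HD\rangle\le\operatorname{tr}(D^\top\Lambda D)$ everywhere, and $\Lambda\preceq L\,S(G)$ for every $G$ in the convex hull of $\nabla f(\mathcal B)$. Run (2) with exact gradients, exact polar factors and*
$$\eta\lambda=1-\beta=\frac1{1+\sqrt{L/\lambda}} .$$
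*Then*
$$f(W_T)-f^*\le\big(1+\sqrt{\lambda/L}\big)^{-T}\,\Gamma(G_0,W_0).$$

Muon does not need to know $\Lambda$. The proof, in Appendix A.7, identifies (2) with a gradient extrapolation scheme and follows Chambolle and Pock (2011) and Lan and Zhou (2018).

## 5 Examples

The first two examples use the operator monotonicity of the square root: $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$.

**Imbalanced multi-task logistic regression.** Let $w_j$ be row $j$ of $W$, and let
$$f(W)=\sum_{j=1}^m\frac{\pi_j}N\sum_{i=1}^N\log\big(1+e^{-\langle w_j,x_{ji}\rangle}\big),\qquad \|x_{ji}\|_2\le1,\quad 0<\pi_j\le1,$$
with labels absorbed into the inputs. Assume a matrix margin $\alpha>0$: every matrix $Z$ whose row $j$ lies in $\operatorname{conv}\{x_{ji}\}_i$ for all $j$ has $\sigma_m(Z)\ge\alpha$.

Put $s_j=\frac{\pi_j}N\sum_i(1+e^{\langle w_j,x_{ji}\rangle})^{-1}$. Then $G=-\operatorname{diag}(s)Z$ for such a $Z$, so $S(G)\succeq\alpha\operatorname{diag}(s)$. The Hessian block of row $j$ is at most $s_jI$. Hence A2 holds everywhere with $L=1/\alpha$.

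Sampling one index $i$ gives row $j$ a noise variance of at most $s_j$, so A3 holds with $\nu^2=m/\alpha$. Neither constant depends on the task weights $\pi_j$.

**Kronecker least squares.** Let
$$f(W)=\tfrac12\operatorname{tr}\big((W-W^\circ)^\top B(W-W^\circ)A\big),\qquad B\succ0,\quad A\succeq0,$$
and suppose that $s=\sigma_m(W^\circ A)/\|A\|$ exceeds $R$. For $\|W\|\le s$ we have $S(G)\succeq\|A\|(s-\|W\|)B$. Thus A2 holds with $L=3/(s-R)$. Theorem 5 applies with $\Lambda=\|A\|B$ and $L=1/(s-R)$. Both rates are independent of $B$.

**Arbitrary smooth losses with damping.** For $\epsilon>0$, apply Muon to $\tilde f([W,Z])=f(W)+\epsilon\operatorname{tr}Z$, where $Z$ is $m\times m$. The gradient $[G,\epsilon I]$ always has full rank. The $W$-block follows Muon with the damped polar map $(GG^\top+\epsilon^2I)^{-1/2}G$. If
$$|\langle D,HD\rangle|\le L_0\|D\|_F^2+L_1\operatorname{tr}\big(D^\top(GG^\top)^{1/2}D\big),$$
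then $\tilde f$ satisfies A2 with $L=L_0/\epsilon+L_1$. The optimality gap of $f$ exceeds that of $\tilde f$ by at most $\epsilon mR$.

## 6 Conclusion

Bounding curvature by the gradient spectrum defines a class of convex problems whose minimax rate is exactly $(1+\lambda/L)^{-T}$, and Muon with weight decay attains it. Under the K-FAC version of the condition, Muon is optimal up to a logarithm, and its guarantees extend to momentum, inexact orthogonalization and noise. Whether that logarithm is necessary remains open, as does the optimal dependence of the stochastic term on $L/\lambda$.

## A Mathematical Proofs

### A.1 Proof of Lemma 1

Write $S=S(G)$ and $O=O(G)$.

(i) The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\|G+D\|_*\le\tfrac12\operatorname{tr}S+\tfrac12\|S^{-1/2}(G+D)\|_F^2,$$
with equality at $D=0$. Comparing Hessians at $D=0$ gives $J\preceq P$. Under A2 we have $H\preceq LP^{-1}$, so
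$$J^{1/2}HJ^{1/2}\preceq LJ^{1/2}P^{-1}J^{1/2}\preceq LI .$$

(ii) Since $SO=G$, $OO^\top=I$ and $UU^\top\preceq R^2I$,
$$\|S^{1/2}(U+RO)\|_F^2=\operatorname{tr}(SUU^\top)+2R\langle G,U\rangle+R^2\operatorname{tr}S\le2R\,\Gamma(G,U).\qquad\blacksquare$$

### A.2 Proofs of Lemma 2 and Theorem 1

**Lemma 2.** Fix $0<a<1/L$ and put $Y=W-a\,O(\nabla f(W))$. On the ball $\|U-Y\|\le1/L$, which lies within distance $2/L$ of $W$, define
$$F(U)=U-Y-a\,O(\nabla f(U)).$$

We count the zeros of $F$ using the Brouwer degree (Deimling, 1985, Ch. 1). The degree is invariant under homotopies with no boundary zero. When all zeros are nondegenerate, it is the sum of the signs of their Jacobian determinants.

Shrinking the coefficient of $O$ to zero creates no boundary zero, so the degree is $1$. The Jacobian $I-aJH$ has only positive eigenvalues by A1. Hence $F$ has exactly one zero, which is $W$.

Now let $U$ maximize $f$ on the ball $\|U-Y\|\le a$. By first-order optimality, $U-Y$ maximizes $\langle\nabla f(U),\cdot\rangle$ on the centered ball of radius $a$. Since $\nabla f(U)$ has rank $m$, the only such maximizer is $a\,O(\nabla f(U))$. Thus $F(U)=0$ and $U=W$. Letting $a\uparrow1/L$ proves the lemma. ∎

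**Theorem 1.** We have
$$W_{t+1}-Y(W_t)=(1/L-\eta)\,O(G_t)-\eta\lambda W_t .$$
In case (i), its norm is at most $(1/L-\eta)+\eta=1/L$. In case (ii), it is $|1/L-\eta|\le1/L$. Lemma 2 gives both claims.

For (iii), take $f(x,y)=Lx^2/2+y$ on $1\times2$ matrices. Here $S\ge1$, so A2 holds. The minimizer $(0,-R)$ is a fixed point of (1). The derivative of the update there has the eigenvalue $1-\eta(L+\lambda)<-1$. ∎

### A.3 Proofs of Proposition 1 and Theorem 2

**Proposition 1.** Write $(x,y,z)=(W_{11},W_{12},W_{23})$. Take
$$f=x^2+y+\delta z,\qquad\delta=\frac1{4T},\qquad W_0=e_1e_1^\top .$$
Then $S=\operatorname{diag}(\sqrt{1+4x^2},\delta)$, so A2 holds with $L=2$. Also $f^*=-1-\delta$. All other entries remain zero, and projection acts on the two rows separately.

If $\eta\le2$, then $z_T\ge-1/2$, so the gap is at least $\delta/2=1/(8T)$.

If $\eta\ge2$, the first row before projection is $((1-2\eta)x,\,y-\eta)$. Since $|y-\eta|\le2\eta-1$, its norm is at most $(2\eta-1)\sqrt{1+x^2}$. Hence $x_{t+1}^2\ge x_t^2/(1+x_t^2)$. The gap is therefore at least $x_T^2\ge1/(T+1)$. ∎

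**Theorem 2.** A1 remains true when $L$ increases, so we may assume that $\eta=1/(L+\lambda)$. Put $\gamma=\eta\lambda$. Then
$$W_{t+1}=(1-\gamma)Y(W_t).$$
Let $W^*$ minimize $f$ on $\mathcal B$, and put $D=-\gamma Y(W^*)$. We have $\|D\|\le\gamma(R+1/L)=1/L$ and
$$W_{t+1}=(1-\gamma)\big(Y(W_t)+D\big)+\gamma\big(Y(W^*)+D\big).$$
Convexity and two applications of Lemma 2 give $f(W_{t+1})\le(1-\gamma)f(W_t)+\gamma f^*$. ∎

### A.4 Proof of Theorem 3

**Step 1: the family of losses.** Index rows by $j=0,\dots,T$. Assign each row its own block of $k+1$ columns, where $k$ will be large. In block $j$, let $u_j$ be a fixed coordinate vector. Let $v_j$ be uniform on the unit sphere of the other $k$ coordinates, independently over $j$. Put
$$x_j(W)=e_j^\top Wv_j,\qquad y_j(W)=e_j^\top Wu_j .$$

We will choose $\rho\in(0,1)$, $c,\tau>0$ and a smooth function $\chi$ on $[0,1]$ with $\chi(0)=\chi'(0)=0$ and $\chi''>0$, subject to
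$$\rho c<c-\chi'(1). \tag{3}$$
With $\Theta=\{p\ge0:\sum_jp_j\le1\}$, define
$$\phi(x)=\max_{p\in\Theta}\sum_j\rho^j\big[p_j(x_j+c)-\chi(p_j)\big],\qquad f(W)=\phi(x(W))+\tau\sum_j\rho^jy_j(W).$$
This function is convex. The maximizer $p=p(x)$ is unique, and
$$\nabla f=\sum_j\rho^je_j(\tau u_j+p_jv_j)^\top .$$
The rows of the gradient are nonzero and orthogonal. So it has full rank, and $S=\operatorname{diag}\big(\rho^j\sqrt{\tau^2+p_j^2}\big)$.

**Step 2: curvature.** Adding the optimality conditions at two points $x,x'$ gives
$$\sum_j\rho^j(p_j-p_j')(x_j-x_j')\ge\sum_j\rho^j(p_j-p_j')\big(\chi'(p_j)-\chi'(p_j')\big).$$
Thus $p$ is Lipschitz. Wherever $K=\nabla^2\phi$ exists, the same inequality gives $K\succeq K\operatorname{diag}(\rho^{-j}\chi''(p_j))K$. Therefore
$$0\preceq K\preceq\operatorname{diag}\big(\rho^j/\chi''(p_j)\big). \tag{4}$$

The Hessian of $f$ acts as $K$ on the span of the orthonormal matrices $e_jv_j^\top$ and vanishes on its complement. So only the compressions of $J$ and $P$ to this span matter. In the coordinates $g_j=\rho^jp_j$, the nuclear norm of the gradient is $\sum_j\sqrt{\rho^{2j}\tau^2+g_j^2}$. The two compressions are therefore
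$$\operatorname{diag}\Big(\frac{\rho^{-j}\tau^2}{(\tau^2+p_j^2)^{3/2}}\Big)\ \text{ for }J,\qquad \operatorname{diag}\Big(\frac{\rho^{-j}}{(\tau^2+p_j^2)^{1/2}}\Big)\ \text{ for }P .$$
Fix $a>1/L$ and choose
$$\chi(p)=a\big(\sqrt{\tau^2+p^2}-\tau\big)\ \text{ for part (i)},\qquad\chi'(p)=a\operatorname{arcsinh}(p/\tau)\ \text{ for part (ii)}.$$
By (4), A1 or A2, respectively, holds almost everywhere with the constant $1/a<L$.

Now convolve $\phi$ with a smooth probability density supported in $[-r,r]^m$, and call the resulting loss $\bar f$. It is smooth and convex, and $|\bar f-f|\le r$. Its gradient has the same form, with $p\in\Theta$ changed uniformly by $O(r)$. Averaging (4) shows that $\bar f$ satisfies the required assumption everywhere with constant $L$, once $r$ is small. We choose $r$ after all parameters except $k$.

**Step 3: each query reveals at most one direction.** Suppose that $|x_j|\le2r$ for every $j\ge t$. We claim that $p_j(x)=0$ for all $j>t$. Otherwise, moving mass from $p_j$ to $p_t$ changes the maximized expression at rate at least
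$$\rho^t\big(c-2r-\chi'(1)\big)-\rho^{t+1}(c+2r).$$
For small $r$ this is positive by (3), a contradiction.

Let $\bar f_t$ be constructed like $\bar f$, with the extra constraints $p_j=0$ for $j>t$. It depends only on $v_0,\dots,v_t$. By the claim, $\bar f_t=\bar f$ in a neighborhood of every $W$ such that $|x_j(W)|<r$ for all $j\ge t$.

Run the method with query $t$ answered by $\bar f_t$. In this run, $W_t$ is independent of $v_t,\dots,v_T$. Hence
$$\mathbb E\,x_j(W_t)^2\le(R+2/L)^2/k\qquad(0\le t\le j\le T).$$
By Markov's inequality and a union bound, all these $|x_j(W_t)|$ are below $r$ with probability tending to one as $k\to\infty$, uniformly over methods. On this event, every answer agrees with that of $\bar f$ to all orders. The run then coincides with the run on $\bar f$, and its output satisfies $|x_T(W_T)|<r$.

**Step 4: function values.** Put
$$\omega(p)=cp-\chi(p)-R\sqrt{\tau^2+p^2}.$$
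On $\mathcal B$ we have $x_j^2+y_j^2\le R^2$ for each $j$. Every such collection of pairs is attained by a matrix in $\mathcal B$ with orthogonal rows. The minimax theorem gives
$$f^*=\max_{p\in\Theta}\sum_j\rho^j\omega(p_j). \tag{5}$$
On the event of Step 3, every $p\in\Theta$ satisfies
$$f(W_T)\ge\sum_{j<T}\rho^j\omega(p_j)+\rho^T\big[cp_T-\chi(p_T)-\tau R\big]-r. \tag{6}$$

*Part (i).* Take $c=R+a$ and $\rho<R/(R+a)$. Since $\chi'\le a$, condition (3) holds. We have $a(p-\tau)\le\chi(p)\le ap$, so $\omega\le a\tau$. Also $\omega(0)=-R\tau$. Thus
$$-mR\tau\le f^*\le ma\tau,\qquad f(0)\le R+ma\tau .$$
Taking $p_T=1$ in (6) gives $f(W_T)\ge\rho^TR-mR\tau-r$. Therefore
$$\frac{f(W_T)-f^*}{f(0)-f^*}\ge\frac{\rho^TR-m(R+a)\tau-r}{R+m(R+a)\tau}.$$
Choose $a$ close to $1/L$, then $\rho$ close to $R/(R+a)$, and then $\tau$ and $r$ small. The right side approaches $(1+\lambda/L)^{-T}$.

*Part (ii).* Put
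$$b=\frac{\log(17T)}L\le\frac R8,\qquad c=\frac R2,\qquad\tau=\frac1{8T},\qquad\rho=1-\frac{2b}R .$$
Since $\operatorname{arcsinh}(8T)<\log(17T)$, we can choose $a>1/L$ with $\chi'(1)<b$. Then (3) holds.

The function $\omega$ is concave and $\omega'(\tau)<0$. Its maximizer $p^\circ$ on $[0,1]$ therefore satisfies $p^\circ\le\tau$ and $\omega(p^\circ)\le-R\tau/2$. By (5), $f^*\le\sum_{j\le T}\rho^j\omega(p^\circ)$.

In (6), take $p_j=p^\circ$ for $j<T$ and $p_T=1/2$. These sum to at most $5/8$. We obtain
$$f(W_T)-f^*\ge\rho^T\Big(\frac R4-\frac b2-\frac{R\tau}2\Big)-r\ge\frac{\rho^TR}8-r .$$
Moreover, $f(0)\le R/2$ and $f^*\ge-mR\tau\ge-R/4$. So the ratio of the gaps is at least $\rho^T/6-O(r)$.

**Step 5: conclusion.** Bound (6) also applies at $W=0$, so the initial gap is positive. It does not depend on the $v_j$. Replacing $f$ by $\bar f$ changes each gap by at most $2r$, and the final gap is always nonnegative. For small $r$ and large $k$, both claimed bounds therefore hold on average over the $v_j$. Hence each holds for some fixed choice of the $v_j$. ∎

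### A.5 Proof of Lemma 3

We first show that, along any differentiable path of rank-$m$ matrices, $Q=(GG^\top)^{1/4}$ satisfies
$$\|\dot Q\|_F\le\tfrac12\|Q^{-1}\dot G\|_F. \tag{7}$$
Work in singular bases of $G$. The derivative of a matrix function multiplies entries by divided differences (Bhatia, 1997, Ch. V). For $i,j\le m$ this gives
$$\dot Q_{ij}=\frac{\sigma_j\dot G_{ij}+\sigma_i\dot G_{ji}}{(\sigma_i+\sigma_j)(\sqrt{\sigma_i}+\sqrt{\sigma_j})}.$$
By Cauchy–Schwarz,
$$\dot Q_{ij}^2\le\frac{\sigma_i\sigma_j}{(\sigma_i+\sigma_j)(\sqrt{\sigma_i}+\sqrt{\sigma_j})^2}\Big(\frac{\dot G_{ij}^2}{\sigma_i}+\frac{\dot G_{ji}^2}{\sigma_j}\Big).$$
The first factor is at most $1/8$. Summing over $i,j$ proves (7).

For $s\in[0,1]$, put $G_s=\nabla f(W+sD)$, $Q_s=S(G_s)^{1/2}$ and $z_s=Q_s^{-1}\dot G_s$. By A2, $\|z_s\|_F\le L\|Q_sD\|_F$. By (7),
$$\|\dot Q_sD\|_F\le\tfrac12L\|D\|\,\|Q_sD\|_F\le\tfrac12\|Q_sD\|_F .$$
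Grönwall's inequality gives $\|Q_sD\|_F\le e^{s/2}d/L$. Hence $\|z_s\|_F\le2d$ and $\|\dot Q_s\|_F\le d$, which proves (ii).

The Taylor remainder of $f$ is at most $(d^2/L)\int_0^1(1-s)e^s\,ds\le d^2/L$, which proves (i).

For (iii), take
$$z=\int_0^1z_s\,ds,\qquad v=\int_0^1(Q_s-Q_1)z_s\,ds,$$
and use $\|AB\|_*\le\|A\|_F\|B\|_F$. ∎

### A.6 Proof of Theorem 4

We track the momentum error, as in Cutkosky and Mehta (2020), but split it into a weighted Frobenius part and a nuclear part. Put $\mu=1-\beta$, $\gamma=\eta\lambda$, and
$$X_t=-R\tilde O_t,\qquad Q_t=S(G_t)^{1/2},\qquad g_t=\Gamma(G_t,W_t),\qquad b_t=\Gamma(G_t,X_t).$$

**Step 1: change in the loss.** The step $D_t=\gamma(X_t-W_t)$ satisfies $L\|D_t\|\le2L\eta\le1$. Let $d_t=L\|Q_tD_t\|_F$. Applying Lemma 1(ii) to $X_t$ and $W_t$ gives
$$d_t^2\le4RL^2\gamma^2(g_t+b_t). \tag{8}$$
We have $\langle G_t,D_t\rangle=\gamma(b_t-g_t)$ and $4L\eta\le0.1$. Lemma 3(i) then yields
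$$f(W_{t+1})\le f(W_t)-0.9\gamma g_t+1.1\gamma b_t. \tag{9}$$

**Step 2: momentum error.** Let $Z_t=Q_t^{-1}\xi_t$. Write $G_{t+1}-G_t=Q_{t+1}z_t+v_t$ as in Lemma 3(iii). Define $U_0=Z_0$, $V_0=0$, and
$$
\begin{aligned}
U_{t+1}&=\beta(U_t-z_t)+\mu Z_{t+1},\\
V_{t+1}&=\beta\big(V_t+(Q_t-Q_{t+1})U_t-v_t\big).
\end{aligned}
$$
By induction, $M_t-G_t=Q_tU_t+V_t$.

The matrix $Z_{t+1}$ is conditionally centered given $U_t$ and $z_t$. Convexity of the squared norm gives
$$\mathbb E\|U_{t+1}\|_F^2\le\beta\,\mathbb E\|U_t\|_F^2+\frac4\mu\mathbb Ed_t^2+\mu^2\nu^2 .$$
Lemma 3 and Young's inequality give
$$\|V_{t+1}\|_*\le\beta\|V_t\|_*+d_t\|U_t\|_F+2d_t^2\le\beta\|V_t\|_*+\frac\mu4\|U_t\|_F^2+\frac3\mu d_t^2 .$$
Thus $E_t=\mathbb E\big[\|U_t\|_F^2+\|V_t\|_*\big]$ satisfies $E_0\le\nu^2$ and
$$E_{t+1}\le\Big(1-\frac{3\mu}4\Big)E_t+\frac7\mu\mathbb Ed_t^2+\mu^2\nu^2. \tag{10}$$

**Step 3: error in the direction.** We have $N_t-G_t=Q_t\tilde U_t+\beta V_t$, where $\tilde U_t=\beta U_t+\mu Z_t$. Let $\zeta_t=\|N_t\|_*-\langle N_t,\tilde O_t\rangle$. Then $\langle N_t,X_t+R\,O(G_t)\rangle\le R\zeta_t$. By Lemma 1(ii),
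$$b_t=\langle G_t,X_t+R\,O(G_t)\rangle\le R\zeta_t+\|\tilde U_t\|_F\sqrt{2Rb_t}+2R\|V_t\|_* .$$
Young's inequality gives $b_t\le2R\zeta_t+2R\|\tilde U_t\|_F^2+4R\|V_t\|_*$. Since $\|\tilde U_t\|_F^2\le\beta\|U_t\|_F^2+\mu\|Z_t\|_F^2$,
$$\mathbb Eb_t\le4RE_t+2R\mu\nu^2+2R\zeta. \tag{11}$$

**Step 4: a potential.** Put
$$\Phi_t=\mathbb Ef(W_t)-f^*+\frac{16\gamma R}\mu E_t .$$
Then $\Phi_t\ge0$ and $\Phi_0\le\Delta$. By (8), the $d_t^2$ term of (10) contributes to $\Phi_{t+1}$ at most
$$448\gamma(L\eta/\mu)^2\,\mathbb E(g_t+b_t)\le0.28\gamma\,\mathbb E(g_t+b_t).$$
Combining (9) and (10), and then using (11), gives
$$
\begin{aligned}
\Phi_{t+1}&\le\Phi_t-0.62\gamma\,\mathbb Eg_t+1.38\gamma\,\mathbb Eb_t-12\gamma RE_t+16\gamma R\mu\nu^2\\
&\le\Phi_t-\frac\gamma2\mathbb Eg_t-6\gamma RE_t+\frac\gamma2\varepsilon .
\end{aligned}
$$
Summing over $t$ proves the first claim.

If $f$ is convex, then $g_t\ge f(W_t)-f^*$. Since $\gamma\le\mu/40$, it follows that $\Phi_{t+1}\le(1-\gamma/2)\Phi_t+\gamma\varepsilon/2$. This proves the second claim. ∎

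**The Newton–Schulz bound in Section 4.3.** The map $\varphi(x)=x(3-x^2)/2$ preserves $[0,1]$ and satisfies $1-\varphi(x)^2\le(1-x^2)^2$. Its $k$th iterate therefore obeys
$$x\big(1-\varphi^{\circ k}(x)\big)\le xe^{-2^kx^2}\le2^{-k/2}.$$
Summing over the singular values of $N_t/\|N_t\|_F$ gives the stated $\zeta$.

### A.7 Proof of Theorem 5

Put $\gamma=1-\beta$, $X_t=-R\,O(N_t)$ and $\delta_t=G_t-G_{t-1}$. Use the conventions $W_{-1}=W_0$ and $N_{-1}=G_{-1}=G_0$. Iteration (2) becomes
$$N_t=\beta N_{t-1}+\gamma(G_t+\beta\delta_t),\qquad W_{t+1}=\beta W_t+\gamma X_t .$$
Let $W^*$ minimize $f$ on $\mathcal B$, and define
$$e_t=f(W_{t-1})-f(W_t)-\langle G_t,W_{t-1}-W_t\rangle .$$

Convexity and smoothness in the $\Lambda$-weighted norm give $e_t\ge\frac12\|\Lambda^{-1/2}\delta_t\|_F^2$. By (2), each $N_t$ is a convex combination of gradients. Lemma 1(ii) therefore gives
$$\Gamma(N_{t-1},U)\ge\frac{\|\Lambda^{1/2}(U-X_{t-1})\|_F^2}{2RL}\qquad(U\in\mathcal B).$$
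Since $\gamma^2RL=\beta^2\le\beta$, these two bounds imply
$$\gamma\,|\langle\delta_t,U-X_{t-1}\rangle|\le\beta e_t+\Gamma(N_{t-1},U). \tag{12}$$

Convexity gives
$$f(W_{t+1})-f^*+\beta e_{t+1}\le\beta\big(f(W_t)-f^*\big)+\gamma\langle G_{t+1},X_t-W^*\rangle .$$
Since $\Gamma(N_t,U)=\langle N_t,U-X_t\rangle$, the recursion for $N_t$ gives
$$\Gamma(N_t,W^*)=\beta\,\Gamma(N_{t-1},W^*)-\beta\,\Gamma(N_{t-1},X_t)-\gamma\langle G_t+\beta\delta_t,X_t-W^*\rangle .$$
Define
$$\Psi_t=f(W_t)-f^*+\Gamma(N_{t-1},W^*)+\beta e_t-\gamma\langle\delta_t,X_{t-1}-W^*\rangle .$$
Adding the two preceding relations and applying (12) with $U=X_t$, we get
$$\Psi_{t+1}\le\beta\Psi_t-\beta\big[\beta e_t+\Gamma(N_{t-1},X_t)+\gamma\langle\delta_t,X_t-X_{t-1}\rangle\big]\le\beta\Psi_t .$$

Applying (12) with $U=W^*$ gives $\Psi_T\ge f(W_T)-f^*$. Convexity gives $\Psi_0\le\Gamma(G_0,W_0)$. Finally, $\beta=(1+\sqrt{\lambda/L})^{-1}$. ∎

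## B Limitations

A1 and A2 are assumptions on the loss. We verify them for the examples in Section 5, but we do not show that $L$ is small for deep networks, and we report no experiments. Without damping, the rank requirement forces every singular value of a constrained minimizer to equal $1/\lambda$. Damping removes this restriction at the cost stated in Section 5.

The exact minimax value holds under A1, while a logarithmic gap remains under A2. Both lower bounds concern the worst case in dimensions that grow with $T$. Theorem 3 does not assert optimality of the stochastic rates.
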